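# Sharp Pointwise Rates and Optimal Landmark Design for Landmark Accelerated Vector Diffusion Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the pointwise convergence theory of Landmark Accelerated Vector Diffusion Maps (LA-VDM) for $n$ samples from a $d$-dimensional manifold. With $m$ random landmarks, we improve the rate from $(\log n/m)^{1/(d+6)}$ to $(\log n/m)^{2/(d+6)}$, and a central limit theorem shows that the variance exponent is exact. For the Gaussian kernel, we then construct weighted landmarks from the data alone that achieve the rate $m^{-2/d}\log m+(\log n/n)^{2/(d+6)}$. Thus about $n^{d/(d+6)}$ landmarks give the accuracy of the full sample. Among landmark sets whose smoothed density is bounded above and below, the term $m^{-2/d}\log m$ is optimal, including its logarithm.

## 1. Introduction

Many datasets carry more information than pairwise distances. Two images of the same molecule, for example, are also related by the rotation that best aligns them. Vector diffusion maps (VDM) [2] extend diffusion maps [5] by treating such alignments as a connection, and under a manifold model they recover the connection Laplacian. With $n$ samples, intrinsic dimension $d$ and bandwidth $\epsilon$, the benchmark for the pointwise error is $\epsilon+\sqrt{\log n/(n\epsilon^{d/2+1})}$ [3, 4].

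The eigendecomposition in VDM is expensive. ROSELAND [6] and landmark alternating diffusion [7] reduce this kind of cost by routing the diffusion through $m\ll n$ landmarks. Tsui, Wu, Wu and Yeh [1] carried the idea over to VDM and called the resulting algorithm LA-VDM. Their main theorems [1, Theorems 3.9 and 3.14] give the first row of the table below. That bound is weaker than the benchmark in its powers of $\epsilon$, and it has $m$ in place of $n$. They also single out landmark design as a difficult problem.

We make three contributions. First, we prove the second row for the unchanged algorithm, and show that no choice of the normalization parameters improves its variance exponent. Second, we give a landmark design that replaces $m$ by $n$, using $O((\epsilon^{-1}\log\epsilon^{-1})^{d/2})$ weighted landmarks and no density estimate. Third, we prove that this number is necessary for any regular design, even to keep the error bounded on finitely many fixed sections.

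| Landmarks | Pointwise error | After optimizing $\epsilon$ |
|---|---|---|
| i.i.d. [1] | $\epsilon^{1/2}+\sqrt{\log n/(m\epsilon^{d/2+2})}$ | $(\log n/m)^{1/(d+6)}$ |
| i.i.d. (Theorems 3.3, 3.4) | $\epsilon+\sqrt{\log n/(m\epsilon^{d/2+1})}$ | $(\log n/m)^{2/(d+6)}$ |
| designed (Theorem 3.6) | $\epsilon+\sqrt{\log n/(n\epsilon^{d/2+1})}$ | $m^{-2/d}\log m+(\log n/n)^{2/(d+6)}$ |

The first row concerns $C^3$ sections and the others $C^4$ sections. The third row uses the Gaussian kernel.

Several ingredients have precedents. Shen and Wu [6] obtained the bias $O(\epsilon)$ for the trivial line bundle without normalization. The order in our variance bound appears in the last display of the variance proof in [1], but the preceding steps and the stated theorem there lose a factor $\sqrt\epsilon$. Our design uses the localized Carathéodory reduction of Litterer and Lyons [8], together with local polynomial expansions of the Gaussian in the spirit of [9]. The closest statistical result is that of Turner, Liu and Rigollet [10], who used Carathéodory coresets to preserve density estimation rates in Euclidean space. Low-rank approximation of Gaussian kernels on manifolds is studied in [11]. The logarithmic oversampling is familiar from Gaussian quasi-interpolation on lattices [12], whereas our lower bound concerns scattered landmarks.

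Section 2 reviews LA-VDM and presents the design. Section 3 states the theorems. The geometric background and the proofs are in the appendices.

## 2. LA-VDM with Designed Landmarks

### 2.1. Review of LA-VDM

Let $\mathcal M\subset\mathbb R^D$ be a $d$-dimensional manifold carrying a vector bundle $\mathcal E$. Write $\mathsf P_y^x$ for parallel transport along the minimizing geodesic, set to zero on the cut locus. Put
$$h=\sqrt\epsilon,\qquad \ell=\log(1/\epsilon),\qquad K_\epsilon(x,y)=h^{-d}K(|x-y|/h).$$
For a finite signed measure $\sigma$ and a section $Y$, define
$$G_\sigma Y(x)=\int K_\epsilon(x,y)\,\mathsf P_y^xY(y)\,d\sigma(y).$$
On scalar functions the transport is omitted.

Fix $\alpha,\beta\in[0,1]$, a data measure $\mu$ and a landmark measure $\lambda$. The two-stage normalization and the diffusion operator of [1] can be written as
$$w=(G_\mu G_\lambda1)^{-\beta},\quad a=\big(G_\lambda(wG_\mu1)\big)^{-\alpha},\quad b=wG_\mu a,\quad T_{\mu,\lambda}X=\frac{G_\lambda\big(wG_\mu(aX)\big)}{G_\lambda b}.\tag{2.1}$$

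For data $\mathcal X=\{x_i\}_{i=1}^n$, take $\mu=\nu_n:=\frac1n\sum_i\delta_{x_i}$ and $\lambda=\sum_{k=1}^m\lambda_k\delta_{z_k}$. Choose orthonormal frames at these points, and let $\Omega_{ik}$ be the matrix of $\mathsf P_{z_k}^{x_i}$. On $\mathcal X$, the operator (2.1) is the block matrix
$$\mathbf M_\lambda[i,j]=\frac{a(x_j)}{n\,G_\lambda b(x_i)}\sum_k\lambda_kw(z_k)K_\epsilon(x_i,z_k)K_\epsilon(z_k,x_j)\,\Omega_{ik}\Omega_{jk}^\top.\tag{2.2}$$
It is similar, by a diagonal matrix, to $\mathbf B_\lambda\mathbf B_\lambda^\top$, where
$$\mathbf B_\lambda[i,k]=\Big(\frac{a(x_i)\lambda_kw(z_k)}{n\,G_\lambda b(x_i)}\Big)^{1/2}K_\epsilon(x_i,z_k)\Omega_{ik}.$$
LA-VDM computes the singular value decomposition (SVD) of $\mathbf B_\lambda$.

Equal weights give exactly the matrix $\mathbf D_{\beta,\alpha}^{-1}\mathbf S_{\beta,\alpha}$ of [1]. Rational weights amount to running that algorithm with repeated landmarks and merging the identical columns.

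### 2.2. Proposed landmark design

The input is $\mathcal X$, $d$, $\epsilon$ and an integer $L$. Set $r=\sqrt{\epsilon\ell}$.

1. Choose a maximal $r$-separated subset of $\mathcal X$ as centers. Assign each data point to a nearest center, and let $\mathcal X_c$ be the cell of the center $c$.
2. In each cell, for $j=1,\dots,d$, let $v_j$ be a vector in $\mathcal X_c-c$ farthest from $\operatorname{span}(v_1,\dots,v_{j-1})$. Let $\pi_c(x)$ be the orthogonal projection of $x-c$ onto $\operatorname{span}(v_1,\dots,v_d)$.
3. Replace $\nu_n|_{\mathcal X_c}$ by a positive measure on at most $\binom{L+d}{d}$ points of $\mathcal X_c$ that gives the same integral to every polynomial of degree at most $L$ in $\pi_c(x)$.

The output $\lambda^\star$ is the sum of these measures.

Step 3 is Carathéodory's reduction. Any $\binom{L+d}{d}+1$ atoms have linearly dependent moment vectors. Moving their weights along a dependence until one weight vanishes removes an atom and preserves all moments.

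### 2.3. Computational complexity

For fixed $d$ and $D$, the three steps cost $O(nm)$, $O(n)$ and $O(nL^{3d})$ arithmetic operations. We will take $L=O(\ell)$. The SVD costs $O(nm^2)$, as in [1]. The design does not depend on $\alpha$, $\beta$ or the connection.

## 3. Asymptotic Behavior under the Manifold Setup

### 3.1. Mathematical model and sampling scheme

As in [1], parallel transport is assumed to be known. The following hypotheses are implied by those of [1] and hold throughout.

**Assumption 3.1.**

1. $\mathcal M$ is smooth, compact and without boundary. The smooth bundle $\mathcal E$ has a metric and a metric connection $\nabla$.
2. The probability measures $\nu=p\,dV$ and $\nu_{\mathcal Z}=p_{\mathcal Z}\,dV$ have positive $C^4$ densities.
3. $K$ is positive and $C^1$, with $K(t)+|K'(t)|\le c_1e^{-c_2t^2}$ and $\int_{\mathbb R^d}K(|u|)\,du=1$.

The data are i.i.d. from $\nu$, and $\epsilon$ is sufficiently small. Constants may depend on the model and on fixed parameters in a statement, but not on $n$, $m$ or $\epsilon$. The Gaussian kernel is $K(t)=\pi^{-d/2}e^{-t^2}$.

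Set $\mu_2=\int|u|^2K(|u|)\,du$, $q_\beta=p^{-\beta}p_{\mathcal Z}^{1-\beta}$ and $\rho=q_\beta^{-\alpha}p^{1-\alpha}$. With $\nabla^2=\operatorname{tr}\nabla\nabla$, the limit operator of [1] is
$$\mathcal LX=\frac{\mu_2}{d}\Big(\nabla^2X+\nabla_{\nabla\log(\rho^2q_\beta)}X\Big).$$
For $p_{\mathcal Z}=p$, $\alpha=1$ and $\beta=1/2$, this is a multiple of the connection Laplacian. We study
$$\operatorname{Err}_\lambda(X)=\max_{i\le n}\Big|\frac{T_{\nu_n,\lambda}X(x_i)-X(x_i)}{\epsilon}-\mathcal LX(x_i)\Big|.$$

**Definition 3.2.** A positive measure $\lambda$ on $\mathcal M$ is *$\Lambda$-regular* if $\Lambda^{-1}\le G_\lambda1\le\Lambda$ on $\mathcal M$.

This is the discrete counterpart of requiring $p_{\mathcal Z}$ to be bounded above and below.

### 3.2. Two-step parallel transport

The analysis in [1] replaces $\mathsf P_z^x\mathsf P_y^z$ by $\mathsf P_y^x$ with error $O(\epsilon^{3/2})$ for points at distance $O(\sqrt\epsilon)$ [1, Lemma 3.3]. That estimate fails in general. On the unit sphere the two maps differ by a rotation through the area of the triangle $xyz$, which can have order $\epsilon$. We expand the two steps of (2.1) separately, so we need no comparison of paths.

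### 3.3. Pointwise convergence with random landmarks

#### 3.3.1. Bias analysis

**Theorem 3.3.** For $s\in\{3,4\}$ and $X\in C^s(\mathcal E)$,
$$\|T_{\nu,\nu_{\mathcal Z}}X-X-\epsilon\mathcal LX\|_\infty\le C\epsilon^{s/2}\|X\|_{C^s}.$$

The case $s=3$ is the expansion stated in [1]. The case $s=4$ gains a factor $\sqrt\epsilon$.

#### 3.3.2. Variance analysis

Let $\hat\lambda$ be the empirical measure of $m\le n$ i.i.d. landmarks from $\nu_{\mathcal Z}$.

**Theorem 3.4.** Let $X\in C^1(\mathcal E)$ and $m\epsilon^{d/2}\ge C\log n$. The data and landmarks may depend on each other arbitrarily. With probability $1-O(n^{-2})$,
$$\frac1\epsilon\big\|T_{\nu_n,\hat\lambda}X-T_{\nu,\nu_{\mathcal Z}}X\big\|_\infty\le C\|X\|_{C^1}\sqrt{\frac{\log n}{m\epsilon^{d/2+1}}}.$$

In particular, the theorem covers landmarks subsampled uniformly from the data. The next result shows that its powers of $m$ and $\epsilon$ are exact.

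**Theorem 3.5.** Suppose the two samples are independent and $m=\lceil n^\gamma\rceil$ with $0<\gamma<1$. Suppose also that $\epsilon\le n^{-\tau}$ and $m\epsilon^{d/2}\ge n^\tau$ for some $\tau>0$. Fix $X\in C^2(\mathcal E)$, $x\in\mathcal M$ and an orthonormal basis $\{E_j\}$ of $T_x\mathcal M$. As $n\to\infty$,
$$\sqrt{m\epsilon^{d/2+1}}\;\frac{T_{\nu_n,\hat\lambda}X(x)-T_{\nu,\nu_{\mathcal Z}}X(x)}{\epsilon}\ \Longrightarrow\ N\Big(0,\ \frac{\varsigma^2}{p_{\mathcal Z}(x)}\sum_{j=1}^d\nabla_{E_j}X\otimes\nabla_{E_j}X\Big).$$
Here, with $\kappa(\xi)=\int K(|u|)e^{i\xi\cdot u}du$,
$$\varsigma^2=\frac1{d(2\pi)^d}\int_{\mathbb R^d}|\nabla\kappa|^2(1-2\alpha\kappa^2)^2(1-\beta\kappa^2)^2\,d\xi,$$
and $\varsigma^2>0$ for all $\alpha,\beta\in[0,1]$.

### 3.4. Pointwise convergence with designed landmarks

We now take the Gaussian kernel and assume
$$n\epsilon^{d/2+1}\ge\log n.\tag{3.1}$$
This says that the variance term of the full-sample benchmark is at most one.

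**Theorem 3.6.** Fix $A\ge2$ and take $L=\lceil C_A\ell\rceil$ with $C_A$ a sufficiently large constant. With probability $1-O(n^{-2})$, the following hold.

1. The measure $\lambda^\star$ has at most $C(\ell/\epsilon)^{d/2}$ atoms. It is $\Lambda_0$-regular, with $\Lambda_0$ depending only on $p$.
2. Every block of $\mathbf M_{\lambda^\star}-\mathbf M_{\nu_n}$ has norm at most $\epsilon^A/n$. The ordered eigenvalues of the two matrices differ by at most $\epsilon^A$.

Moreover, let $\mathcal L$ be defined with $p_{\mathcal Z}=p$. For each $X\in C^4(\mathcal E)$, with probability $1-O(n^{-2})$,
$$\operatorname{Err}_{\lambda^\star}(X)\le C\|X\|_{C^4}\Big(\epsilon+\sqrt{\frac{\log n}{n\epsilon^{d/2+1}}}\Big).\tag{3.2}$$

Here $\mathbf M_{\nu_n}$ is the matrix obtained when every data point is a landmark.

For the converse, fix a small geodesic ball $U$ and a smooth section $e$ with $|e|=1$ on $U$. Let $\mathcal T$ be the finite set of sections $fe$, where $f$ is a monomial of degree at most four on $\mathbb R^D$. Put $\operatorname{Err}_\lambda=\max_{X\in\mathcal T}\operatorname{Err}_\lambda(X)$.

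**Theorem 3.7.** Fix $\Lambda$. With probability $1-O(n^{-2})$, every $\Lambda$-regular measure $\lambda$ with at most $m$ atoms satisfies:

1. $\operatorname{Err}_\lambda\ge c\epsilon$;
2. if $\operatorname{Err}_\lambda\le1$, then $m\ge c(\ell/\epsilon)^{d/2}$.

The measure $\lambda$ may be chosen with full knowledge of the data, the manifold and $\mathcal T$.

**Corollary 3.8.** Given a budget of $m$ landmarks, with $m$ and $n$ large, the design with
$$\epsilon=\max\{Cm^{-2/d}\log m,\ (\log n/n)^{2/(d+6)}\}$$
stays within the budget and has, for each $X\in C^4(\mathcal E)$,
$$\operatorname{Err}_{\lambda^\star}(X)\le C'\|X\|_{C^4}\Big(m^{-2/d}\log m+(\log n/n)^{2/(d+6)}\Big).$$
Conversely, for any small $\epsilon$ satisfying (3.1), every $\Lambda$-regular design within the budget has $\operatorname{Err}_\lambda\ge c\,m^{-2/d}\log m$. Both statements hold with probability $1-O(n^{-2})$.

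Hence the optimal error of regular designs has exact order $m^{-2/d}\log m$ when $m\le n^{d/(d+6)}$. On a surface, $O(n^{1/4}(\log n)^{3/4})$ designed landmarks attain the full-sample rate $(\log n/n)^{1/4}$.

## Appendix A. Necessary differential geometry background

Write $B(x,t)=\{y\in\mathcal M:|x-y|<t\}$. By compactness, Euclidean and geodesic distances are locally comparable, and small balls have volume comparable to $t^d$. The component of $y-x$ normal to $T_x\mathcal M$ is $O(|y-x|^2)$. The transport $\mathsf P_y^x$ is smooth near the diagonal, and
$$|\mathsf P_y^xY(y)-Y(x)|\le C\|Y\|_{C^1}|x-y|.$$

We use the following form of the Morse lemma.

**Lemma A.1.** There are charts $\psi_x$, defined on a ball of fixed radius in $T_x\mathcal M$ and smooth in $(x,u)$, such that
$$|\psi_x(u)-x|=|u|,\qquad \psi_x(u)=\exp_x\big(u+O(|u|^3)\big).$$
Their volume densities satisfy $j_x(u)=1+O(|u|^2)$.

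*Proof.* Write $\exp_xv-x=A_x(v)v$, where $A_x(v)=\int_0^1D\exp_x(tv)\,dt$. The term of $A_x(v)$ linear in $v$ is half the second fundamental form, which takes normal values. Hence $A_x^\top A_x=I+O(|v|^2)$.

Set $u=(A_x^\top A_x)^{1/2}v$. Then $|u|=|\exp_xv-x|$ and $u=v+O(|v|^3)$. Inverting this map gives $\psi_x$. The volume density in normal coordinates is $1+O(|v|^2)$, which gives the last claim. ∎

## Appendix B. Proof of Main Theorems

### B.1. Some background material for the proof

If $\lambda$ is regular, positivity of $K$ gives $\lambda(B(x,h))\le Ch^d$. By covering, for $R\ge1$ and $j\ge0$,
$$\lambda(B(x,Rh))\le CR^dh^d,\qquad \int K_\epsilon(x,z)|x-z|^j\,d\lambda(z)\le C_jh^j.\tag{B.1}$$
If $\mu$ and $\lambda$ are both regular, then $w$, $a$, $b$ and $G_\lambda b$ lie between positive constants.

Fix a smooth cutoff $\chi$ with small support and $\chi=1$ near zero. For regular measures, replacing $K_\epsilon(x,y)$ by $\chi(|x-y|)K_\epsilon(x,y)$ changes every quantity in (2.1) by $O(e^{-c/\epsilon})$. We make this replacement in Sections B.1–B.4. Write $G=G_{dV}$.

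**Lemma B.1.** There is a smooth function $W$, independent of the bundle, such that
$$\|GY\|_{C^4}\le C\|Y\|_{C^4},\qquad \|GY-Y\|_{C^2}\le C\epsilon\|Y\|_{C^4},$$
$$\|GY-Y\|_\infty\le Ch^s\|Y\|_{C^s}\quad(s=1,2),$$
$$\Big\|GY-Y-\frac{\epsilon\mu_2}{2d}(\nabla^2Y+WY)\Big\|_\infty\le Ch^s\|Y\|_{C^s}\quad(s=3,4).$$

*Proof.* In local orthonormal frames, Lemma A.1 gives
$$GY(x)=\int K(|u|)\chi(h|u|)\Phi(x,hu)\,du,\qquad \Phi(x,u)=j_x(u)\mathsf P_{\psi_x(u)}^xY(\psi_x(u)).$$
We have $\|\Phi\|_{C^s}\le C\|Y\|_{C^s}$ and $\Phi(x,0)=Y(x)$. Also $\Delta_u\Phi(x,0)=\nabla^2Y+WY$ with $W=\Delta_uj_x(0)$. Differentiate in $x$ under the integral and apply Taylor's formula in $u$. Terms of odd degree integrate to zero, and all four bounds follow. ∎

**Lemma B.2.** Let $\hat\sigma$ be the empirical measure of $N\le n$ i.i.d. points from a law $\sigma$ with bounded density. Suppose $\eta=\sqrt{\log n/(Nh^d)}\le1$. Let $\phi_{x,y}$ be deterministic functions, $h^{-C}$-Lipschitz in $(x,y)\in\mathcal M^2$, with
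$$|\phi_{x,y}(z)|\le Ch^{-d}e^{-c|x-z|^2/h^2}.$$
Then, with probability $1-O(n^{-2})$,
$$\sup_{x,y}\Big|\int\phi_{x,y}\,d(\hat\sigma-\sigma)\Big|\le C'\eta.$$

*Proof.* The supremum and variance of each $\phi_{x,y}$ are $O(h^{-d})$. For any fixed $J$, Bernstein's inequality gives the bound at one pair $(x,y)$ with failure probability $O(n^{-J})$, provided $C'$ is large. Since $h^{-d}\le n$, a net of polynomial size in $n$ and the Lipschitz bound give uniformity. ∎

Embedding $\mathcal E$ isometrically in a trivial bundle extends the lemma to fiber-valued integrands.

### B.2. Proof of Theorem 3.3

For a positive function $f$, put $\mathcal A_fY=G(fY)/Gf$. This operator is a contraction in the supremum norm. By (2.1),
$$T_{\nu,\nu_{\mathcal Z}}=\mathcal A_{f_2}\mathcal A_{f_1},\qquad f_1=pa,\quad f_2=p_{\mathcal Z}b.$$
By Lemma B.1, $f_1$ and $f_2$ are bounded in $C^4$ and bounded below. The same lemma gives, with errors measured in $C^2$,
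$$w=(pp_{\mathcal Z})^{-\beta}+O(\epsilon),\qquad a=(pq_\beta)^{-\alpha}+O(\epsilon),$$
$$f_1=\rho+O(\epsilon),\qquad f_2=q_\beta\rho+O(\epsilon).$$

The terms containing $W$ cancel in $G(f_jX)-XGf_j$. Therefore
$$\mathcal A_{f_j}X=X+\epsilon\mathcal L_jX+O(h^s\|X\|_{C^s}),\qquad \mathcal L_j=\frac{\mu_2}{2d}\big(\nabla^2+2\nabla_{\nabla\log f_j}\big).$$
Since $\|\mathcal L_1X\|_{C^{s-2}}\le C\|X\|_{C^s}$, we also have
$$\mathcal A_{f_2}\mathcal L_1X=\mathcal L_1X+O(h^{s-2}\|X\|_{C^s}).$$
Composing the two operators yields
$$T_{\nu,\nu_{\mathcal Z}}X=X+\epsilon(\mathcal L_1+\mathcal L_2)X+O(h^s\|X\|_{C^s}).$$
Finally, $f_1f_2=\rho^2q_\beta+O(\epsilon)$ in $C^2$, so $(\mathcal L_1+\mathcal L_2)X=\mathcal LX+O(\epsilon\|X\|_{C^1})$. ∎

### B.3. Proof of Theorem 3.4

Normalize $\|X\|_{C^1}=1$ and put $\eta=\sqrt{\log n/(mh^d)}$. For a scalar function $f$, define
$$H_\sigma f(x)=\int K_\epsilon(x,y)f(y)\,\frac{\mathsf P_y^xX(y)-X(x)}h\,d\sigma(y).$$
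The identity
$$\mathsf P_z^x\mathsf P_y^zX(y)-X(x)=\big(\mathsf P_z^xX(z)-X(x)\big)+\mathsf P_z^x\big(\mathsf P_y^zX(y)-X(z)\big)$$
gives
$$\frac{T_{\mu,\lambda}X-X}{h}=\frac{H_\lambda b+G_\lambda(wH_\mu a)}{G_\lambda b}.\tag{B.2}$$

We apply Lemma B.2 a fixed number of times and work on the intersection of the resulting events. First, both empirical measures are regular, because $\eta$ is small.

Let $(\hat\sigma,\sigma)$ be $(\nu_n,\nu)$ or $(\hat\lambda,\nu_{\mathcal Z})$, and let $S$ be $G$ or $H$. Suppose $f$ is deterministic and bounded, and $\hat f=f+O(\eta)$ uniformly. When $S=G$, we allow $f$ to be a section. Then
$$S_{\hat\sigma}\hat f-S_\sigma f=S_{\hat\sigma}(\hat f-f)+S_{\hat\sigma-\sigma}f=O(\eta).$$
The first term is bounded by (B.1) and the second by Lemma B.2. No independence between $\hat f$ and $\hat\sigma$ is needed.

Products of bounded functions, and powers of functions lying between positive constants, also preserve errors of size $O(\eta)$. The right side of (B.2) is built from the constant function by finitely many of these operations. Its empirical and population versions therefore differ by $O(\eta)$. Dividing by $h$ proves the theorem. ∎

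### B.4. Proof of Theorem 3.5

All estimates in this proof hold with probability tending to one.

*Step 1: the data error is negligible.* Condition on a regular $\hat\lambda$ and repeat Section B.3, varying only the data measure. Since $\gamma<1$,
$$h^{-1}\|T_{\nu_n,\hat\lambda}X-T_{\nu,\hat\lambda}X\|_\infty=O\Big(\sqrt{\log n/(nh^d)}\Big)=o\big((mh^d)^{-1/2}\big).$$

*Step 2: linearization.* Put $\sigma=\hat\lambda-\nu_{\mathcal Z}$ and $H=H_{dV}$. Write $\simeq$ for equality up to a uniform error $O(\eta(\eta+h)(\log n)^{d/2})$. Under our hypotheses this error is $o((mh^d)^{-1/2})$.

Let $f$ be deterministic and bounded in $C^1$. Let $g$ be arbitrary, possibly random, with $\|g\|_\infty=O(\eta)$. For $S,S'\in\{G,H\}$, not both $H$, we claim
$$S(fg)\simeq fSg,\qquad S_\sigma f\simeq p_{\mathcal Z}f\,S_\sigma(1/p_{\mathcal Z}),\qquad S_\sigma(fS'g)\simeq0.\tag{B.3}$$

The first relation follows because $f$ is Lipschitz; for $S=G$ it also holds for sections $g$. For the second, apply Lemma B.2 to the kernel of $S$ multiplied by
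$$\frac{(p_{\mathcal Z}f)(z)-(p_{\mathcal Z}f)(x)}{h\,p_{\mathcal Z}(z)}.$$
For the third, Lemma B.2 shows that the integral kernel of $g\mapsto S_\sigma(fS'g)$ is $O(h^{-d}\eta)$, uniformly in $(x,y)$. This kernel is $O(n^{-2})$ when $|x-y|>Ch\sqrt{\log n}$. Its operator norm on $L^\infty$ is therefore $O(\eta(\log n)^{d/2})$.

Let hats denote the functions in (2.1) for $(\nu,\hat\lambda)$, and let unmarked functions refer to $(\nu,\nu_{\mathcal Z})$. Set $\zeta=G_\sigma(1/p_{\mathcal Z})$ and $\zeta_1=\zeta-\beta G^2\zeta$. Both are $O(\eta)$. Applying (B.3) successively in (2.1) gives
$$\hat w/w\simeq1-\beta G\zeta,\qquad \hat a/a\simeq1-\alpha\zeta_1,\qquad \hat b/b\simeq1-G(\beta\zeta+\alpha\zeta_1).$$

By Lemma B.1, $H_\nu a$ and $H_{\nu_{\mathcal Z}}b$ are $O(h)$. In particular, $G_\sigma(wH_\nu a)\simeq0$ by Lemma B.2. Hence
$$H_{\hat\lambda}\hat b-H_{\nu_{\mathcal Z}}b\simeq p_{\mathcal Z}b\,\big[H_\sigma(1/p_{\mathcal Z})-HG(\beta\zeta+\alpha\zeta_1)\big],$$
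$$G_{\hat\lambda}(\hat wH_\nu\hat a)-G_{\nu_{\mathcal Z}}(wH_\nu a)\simeq-\alpha\,p_{\mathcal Z}b\,GH\zeta_1.$$
In (B.2), the population numerator is $O(h)$ and the population denominator is $p_{\mathcal Z}b+O(h)$. The two denominators differ by $O(\eta)$. We conclude that
$$\frac{T_{\nu,\hat\lambda}X(x)-T_{\nu,\nu_{\mathcal Z}}X(x)}h\simeq\int\frac{\Gamma(x,z)}{p_{\mathcal Z}(z)}\,d\sigma(z),\tag{B.4}$$
where $\Gamma$ is the integral kernel of
$$H-\beta HG^2-\alpha(HG+GH)(G-\beta G^3).$$

*Step 3: the limit.* Composing the Gaussian bounds on the kernels gives $|\Gamma(x,z)|\le Ch^{-d}e^{-c|x-z|^2/h^2}$. In normal coordinates rescaled by $h$, compositions converge to convolutions by dominated convergence. Thus
$$h^d\Gamma(x,\exp_x(hu))\to\sum_j\Gamma_j(u)\nabla_{E_j}X,\qquad \widehat{\Gamma_j}=-i\,\partial_j\kappa\,(1-2\alpha\kappa^2)(1-\beta\kappa^2).$$
Plancherel's identity and radial symmetry give $\int\Gamma_i\Gamma_j=\varsigma^2\delta_{ij}$.

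After multiplication by $\sqrt{mh^d}$, the right side of (B.4) is a sum of independent centered vectors of norm $O((mh^d)^{-1/2})$. Its covariance is
$$h^d\int\frac{\Gamma\otimes\Gamma}{p_{\mathcal Z}}\,dV+O(h^d),$$
which tends to the stated matrix. Lindeberg's theorem gives the limit.

Finally, $\kappa$ is smooth, real and radial, with $\kappa(0)=1$ and $\kappa\to0$ at infinity. On some annulus we therefore have $0<\kappa<1/2$ and $\nabla\kappa\ne0$. This proves $\varsigma^2>0$. ∎

### B.5. Proof of Theorem 3.6

Under (3.1), with probability $1-O(n^{-2})$,
$$\|G_{\nu_n}1-p\|_\infty\le Ch,\qquad \max_{x\in\mathcal M}\min_i|x-x_i|\le Ch^{1+2/d}.\tag{B.5}$$
The first bound follows from Lemmas B.1 and B.2. For the second, cover $\mathcal M$ by $O(n)$ balls of radius $C(\log n/n)^{1/d}$. Each is empty with probability at most $n^{-3}$. We work on the event (B.5), and all constants below are deterministic.

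*Step 1: the projections are charts.* We have
$$\mathcal X\cap B(c,r/2)\subset\mathcal X_c\subset B(c,r).$$
For $j\le d$, choose a unit vector $t\in T_c\mathcal M$ orthogonal to $v_1,\dots,v_{j-1}$. By (B.5), some data point $y$ lies within $o(r)$ of $\exp_c(rt/4)$. Then $y\in\mathcal X_c$ and $\langle y-c,t\rangle\ge r/8$. Hence $v_j$ has distance at least $r/8$ from the span of its predecessors.

Since also $|v_j|\le r$, the matrix $[v_1,\dots,v_d]/r$ has smallest singular value bounded below. Each $v_j$ has normal component $O(r^2)$, so their span makes angle $O(r)$ with $T_c\mathcal M$. By the inverse function theorem, $\pi_c$ has a local inverse $\phi_c$ on a ball of fixed radius, with uniformly bounded derivatives of every order. Moreover,
$$\mathcal X_c\subset\phi_c(\{|u|\le r\})\subset B(c,3r).$$

The balls $B(c,r/2)$ are disjoint, so there are $O(r^{-d})$ centers. The number of atoms is therefore $O(r^{-d}L^d)=O((\ell/\epsilon)^{d/2})$.

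*Step 2: polynomial approximation.* Call a family of functions on $\mathcal M$ *tame* if it is bounded by a fixed power of $1/\epsilon$ and has the following property. For every $J$ there is $C_J$ such that, for each member $f$ and each center $c$, the function $f\circ\phi_c$ is within $C_J\epsilon^J$ of a polynomial of degree at most $C_J\ell$ on $\{|u|\le r\}$.

For tame $f$ and $L\ge C_J\ell$, moment matching gives
$$\Big|\int f\,d(\lambda^\star-\nu_n)\Big|\le2C_J\epsilon^J.\tag{B.6}$$

Sums, products and averages of tame families are tame. By Taylor's formula and $r\le\epsilon^{1/3}$, so are families with uniformly bounded derivatives of every order.

Suppose $f$ is tame, lies between positive constants, and has oscillation $O(r)$ on each $B(c,3r)$. Then $f^{-\beta}$ is tame. Indeed, a fixed number of terms of its binomial expansion about $f(c)$ gives accuracy $O(\epsilon^J)$.

The family $z\mapsto e^{-|x-z|^2/\epsilon}$, $x\in\mathcal M$, is also tame. If $|x-c|\ge(3+\sqrt J)r$, the zero polynomial has error at most $\epsilon^J$. Otherwise, let $\Psi$ be a Taylor polynomial of $\phi_c$ of large fixed degree, and set $s(u)=|x-\Psi(u)|^2/\epsilon$. This polynomial has bounded degree and satisfies
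$$0\le s\le C_1\ell,\qquad s=|x-\phi_c|^2/\epsilon+O(\epsilon^J).$$
For $N=\lceil\max(e^2C_1,J)\,\ell\rceil$,
$$\Big|e^{-s}-\sum_{j<N}\frac{(-s)^j}{j!}\Big|\le\Big(\frac{eC_1\ell}N\Big)^N\le\epsilon^J.$$
The approximating polynomial has degree $O(\ell)$, as required.

*Step 3: comparison with the full sample.* By (B.6),
$$G_{\lambda^\star}1=G_{\nu_n}1+O(\epsilon^J)=p+O(h).$$
Thus $\lambda^\star$ is regular. Its normalizer satisfies $w=w_0+O(\epsilon^J)$, where $w_0=(G_{\nu_n}G_{\nu_n}1)^{-\beta}$.

The function $G_{\nu_n}G_{\nu_n}1$ is an average of kernels with bounded coefficients, so it is tame. By (B.1) and (B.5), it equals $p^2+O(h)$. Hence $w_0$ is tame. So are the matrix entries, in the frames at $x_i$ and $x_j$, of
$$z\mapsto w_0(z)K_\epsilon(x_i,z)K_\epsilon(z,x_j)\,\mathsf P_z^{x_i}\mathsf P_{x_j}^z.$$
To see this, multiply the transports by the cutoff $\chi$. This makes them uniformly smooth and changes the expression by $O(e^{-c/\epsilon})$.

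By (B.6), the sums in (2.2) for $\lambda^\star$ and $\nu_n$ differ by $O(\epsilon^{J-d})$. The same holds for the scalar sums without transport. Averaging the scalar sums over $j$ shows first that the two versions of $a(x_i)$, and then those of $G_\lambda b(x_i)$, differ by $O(\epsilon^{J-d})$.

Consequently, the corresponding blocks of $\mathbf M_\lambda$, and those of $\mathbf B_\lambda\mathbf B_\lambda^\top$, differ by $O(\epsilon^{J-2d}/n)$. Take $J=A+2d+1$. The two symmetric matrices then differ by at most $\epsilon^A$ in operator norm, and Weyl's inequality gives the eigenvalue bound.

Since $A\ge2$,
$$\operatorname{Err}_{\lambda^\star}(X)\le\operatorname{Err}_{\nu_n}(X)+\epsilon\|X\|_\infty.$$
Theorems 3.3 and 3.4, applied with $\hat\lambda=\nu_n$, now give (3.2). ∎

### B.6. Proof of Theorem 3.7

We work on the event (B.5) and write $T=T_{\nu_n,\lambda}$. Define the probability measure
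$$\Pi_x(dz,dy)=\frac{K_\epsilon(x,z)w(z)K_\epsilon(z,y)a(y)}{G_\lambda b(x)}\,\lambda(dz)\,\nu_n(dy).$$
By (B.1), the $j$-th moment of $|x-z|+|z-y|$ under $\Pi_x$ is $O(h^j)$. Also,
$$|\mathsf P_z^x\mathsf P_y^ze(y)-e(x)|\le C(|x-z|+|z-y|).$$
Hence, whenever $|f(y)|\le|y-x|^j$,
$$T(fe)(x)=e(x)\int f(y)\,d\Pi_x+O(h^{j+1}).\tag{B.7}$$

**Proof of (1).** Take a data point $x\in U$ and set $Y_j=|\cdot-x|^je$ for $j=2,4$. These sections are linear combinations of elements of $\mathcal T$ with bounded coefficients. They satisfy
$$\mathcal LY_2(x)=2\mu_2e(x),\qquad \mathcal LY_4(x)=0.$$
We may assume $\operatorname{Err}_\lambda$ is below a small constant. Then (B.7) gives $\int|y-x|^2d\Pi_x\ge\mu_2\epsilon$. By Jensen's inequality, $\int|y-x|^4d\Pi_x\ge\mu_2^2\epsilon^2$. Applying (B.7) to $Y_4$ yields $C\operatorname{Err}_\lambda\ge\mu_2^2\epsilon-O(h^3)$. This is Korovkin's classical saturation argument for positive operators.

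**Proof of (2).** We first show that bounded error forces a small drift. We then turn the drift bound into a gradient bound for the landmark measure smoothed at the finer scale $h/\sqrt\ell$. The Sobolev inequality then counts the atoms.

*Step 1: the drift is small.* Define the local means and the rescaled drift by
$$\bar z_k=\frac{\int K_\epsilon(z_k,y)a(y)\,y\,d\nu_n(y)}{G_{\nu_n}a(z_k)},\qquad \mathcal D(x)=\frac1h\sum_k\lambda_kb(z_k)K_\epsilon(x,z_k)(\bar z_k-x).$$
By (B.1), $|\bar z_k-z_k|\le Ch$ and $|\nabla\mathcal D|\le C/h$.

Let $x_i\in U$, and let $f$ be a coordinate of $y-x_i$. Since $\operatorname{Err}_\lambda\le1$, we have $T(fe)(x_i)=O(h^2)$. By (B.7),
$$\mathcal D(x_i)=\frac{G_\lambda b(x_i)}h\int(y-x_i)\,d\Pi_{x_i}=O(h).$$
With (B.5) and the gradient bound, this gives $|\mathcal D|\le C(h+h^{2/d})$ on the concentric ball $\frac12U$.

*Step 2: passage to the tangent space.* Fix $x_0\in\frac14U$, and let $\mathrm{pr}$ be the orthogonal projection onto $T_{x_0}\mathcal M\cong\mathbb R^d$. For $k\in I:=\{k:|z_k-x_0|\le3\ell h\}$, put
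$$t_k=\frac{\mathrm{pr}(z_k-x_0)}h,\qquad s_k=\frac{\mathrm{pr}(\bar z_k-x_0)}h,\qquad \omega_k=(\pi\epsilon)^{-d/2}\lambda_kb(z_k).$$
Then $|s_k-t_k|\le C$ and $\sum_I\omega_k\le C\ell^d$. Define
$$F(u)=\sum_{k\in I}\omega_ke^{-|u-t_k|^2}(s_k-u).$$

Let $|u|\le\ell$ and $x=\exp_{x_0}(hu)$. For $k\in I$, we have $(x-z_k)/h=u-t_k+O(h\ell^2)$. Indices outside $I$ contribute $O(h^{-d-1}e^{-4\ell^2})$ to $\mathcal D(x)$. Therefore
$$F(u)=\mathrm{pr}\,\mathcal D(x)+O(h\ell^{d+4}).$$
With $\delta=h^{1/(2d)}$, we obtain $|F(u)|\le C\delta$ for $|u|\le\ell$. For every $u$, we have $|F(u)|\le C\ell^d$.

*Step 3: a Fourier estimate.* Set $\theta_k=\omega_ke^{-|t_k|^2/2}$ and $y_k=2s_k-t_k$. Since $|t_k|\ge|z_k-x_0|/(2h)$ on $I$, (B.1) gives
$$\sum_I\theta_k(1+|y_k|)\le C.\tag{B.8}$$
Completing the square yields
$$\int F(u)e^{-|u|^2+2i\xi\cdot u}\,du=\frac12\Big(\frac\pi2\Big)^{d/2}e^{-|\xi|^2/2}\sum_I\theta_ke^{i\xi\cdot t_k}(y_k-i\xi).$$
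The left side is $O(\delta)$ by Step 2. Thus
$$\Big|\sum_I\theta_ke^{i\xi\cdot t_k}(y_k-i\xi)\Big|\le C\delta e^{|\xi|^2/2}.\tag{B.9}$$

*Step 4: counting atoms.* Fix a nonnegative Schwartz function $\varphi$ with $\varphi\ge1$ on the unit ball and $\hat\varphi$ supported in the unit ball. For example, take a multiple of the square of the Fourier transform of a nonnegative even bump supported in $\{|\xi|<1/2\}$.

Put $Q=\sqrt{\log(1/\delta)}=\sqrt{\ell/(4d)}$, and define
$$f(u)=Q^d\sum_I\theta_k\varphi(Q(u-t_k)),\qquad g(u)=Q^d\sum_I\theta_ky_k\varphi(Q(u-t_k)).$$
By (B.8), $\|f\|_1+\|g\|_1\le C$. The Fourier transform of $\nabla f+g$ is $\hat\varphi(\xi/Q)$ times the sum in (B.9). Fourier inversion gives
$$\|\nabla f+g\|_\infty\le CQ^d\delta e^{Q^2/2}=CQ^d\delta^{1/2}\le1.$$

By regularity and (B.1), there is a constant $R$ such that $I_0=\{k:z_k\in B(x_0,Rh)\}$ satisfies $\sum_{I_0}\theta_k\ge c$. On the ball $\mathbb B=\{|u|<R+1\}$, the function $f$ is bounded in $W^{1,1}$. The Sobolev embedding
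$$W^{1,1}(\mathbb B)\subset L^{d/(d-1)}(\mathbb B),$$
with $L^\infty$ when $d=1$, therefore bounds $f$ in the latter space.

Let $O\subset\mathbb B$ be the union of the balls of radius $1/Q$ about $t_k$, $k\in I_0$. By Hölder's inequality,
$$c\le\int_Of\le|O|^{1/d}\,\|f\|_{L^{d/(d-1)}(\mathbb B)}\le C\,\frac{(\#I_0)^{1/d}}Q.$$
Thus every ball $B(x_0,Rh)$ with $x_0\in\frac14U$ contains at least $c\ell^{d/2}$ landmarks. We can choose at least $ch^{-d}$ disjoint such balls. Hence $m\ge c(\ell/\epsilon)^{d/2}$. ∎

### B.7. Proof of Corollary 3.8

The stated bandwidth satisfies $n\epsilon^{d/2+3}\ge\log n$. So (3.1) holds, and the variance term in (3.2) is at most $\epsilon$. Also $\ell\le\frac2d\log m$. If the constant in the definition of $\epsilon$ is large, Theorem 3.6 therefore uses at most $m$ landmarks. This proves the upper bound.

For the lower bound we may assume $\operatorname{Err}_\lambda\le1$, because $m^{-2/d}\log m$ is bounded. If $\epsilon\ge m^{-1/d}$, Theorem 3.7(1) suffices. Otherwise $\ell\ge\frac1d\log m$, and the two parts of Theorem 3.7 give
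$$\operatorname{Err}_\lambda\ge c\epsilon\ge c'\,m^{-2/d}\ell\ge c''\,m^{-2/d}\log m.\qquad∎$$
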